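# A Direct Proof of the Inference of k-Piecewise Testable Tree Languages

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. Notation and Definitions
3. Piecewise Testable Tree Languages
   - 3.1 Inference Algorithm
   - 3.2 Time Complexity
   - 3.3 Variants of the Definition
4. Conclusions and Future Work

References

## 1 Introduction

In syntactic pattern recognition a class of objects is often modelled by a tree automaton, which has to be learned from members of the class alone. By the work of Gold [2] this cannot be done for all regular languages, so attention has turned to subfamilies.

One such subfamily consists of the $k$-piecewise testable string languages of Simon [7], whose inference was studied in [6]. López, Ruiz and García [4] introduced a version for trees, the $k$-PTTL, in which membership depends only on the pieces of depth exactly $k$. Their main result, Theorem 3.8 of [4], states that a certain algorithm identifies this family in the limit from positive data.

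The proof printed in [4] is brief, but it rests on several assertions that are not proved there: the equivalence defined by the pieces is a congruence, its classes form a lattice, and the algorithm climbs this lattice. It also leaves the reader to check that the limit is the target language.

The aim of this work is a complete proof that needs only the first of these assertions. We obtain it from one observation: a shallow piece of a tree can be enlarged to a piece of any greater depth, up to the depth of the tree. The theorem then follows because the algorithm has only finitely many transitions to collect. There is no order on the classes, no lattice and no analysis of the loops that the algorithm creates. No outside result is used.

The idea of collecting the transitions of a fixed automaton is not new. The closest work is that of Heinz and Rogers [3] on strings. Fernau [1] gives a general method for trees, based on distinguishing functions and state merging. Piecewise testable tree languages defined by homeomorphic embedding are studied in [5] and [8, Section 10.7]. For strings, it is folklore that the subwords of length exactly $k$ of a long enough word determine the shorter ones. Lemma 3.4 is the tree form of that fact.

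The definition of a piece in [4] can be read in more than one way. Our proof covers both the recursive definition, with node labels respected, over any alphabet, and the notion used in the worked examples of [4]. Under two other readings the theorem is false for general alphabets. We give a counterexample and a repair for those.

Section 2 fixes the notation. Section 3 proves the congruence property and the theorem, and then treats the running time and the other readings. Section 4 concludes.

## 2 Notation and Definitions

Let $V$ be a finite ranked alphabet, in which a symbol may have finitely many ranks, and let $V_n$ be the set of symbols of rank $n$. The set of trees over $V$ is $V^T$. The larger set $V_e^T$ is obtained by allowing every symbol at a leaf. A one-node tree is identified with its label and has depth $0$. The notation $\sigma(t_1,\dots,t_n)$ always implies $n\ge1$.

A symbol is *terminal* if its only rank is $0$. We call $V$ a *skeleton alphabet* if it consists of terminals and one further symbol $\sigma\notin V_0$.

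The *cut* $t|_j\in V_e^T$ is obtained from $t$ by deleting all nodes at distance greater than $j$ from the root.

A deterministic tree automaton $A=(Q,V,\delta,F)$ has transitions $\delta(\sigma,q_1,\dots,q_n)=q$, with $q_i\in Q\cup V_0$ and $q\in Q$, at most one for each left-hand side. It evaluates trees by
$$\delta(a)=a\quad(a\in V_0),\qquad \delta(\sigma(t_1,\dots,t_n))=\delta(\sigma,\delta(t_1),\dots,\delta(t_n)).$$
The language $L(A)$ consists of the trees whose value is defined and lies in $F$. We allow $F\subseteq Q\cup V_0$, so that one-node trees can be accepted.

An algorithm *identifies $L$ in the limit from positive data* if, on the initial segments of any enumeration of $L$, its output is eventually one fixed automaton that accepts exactly $L$.

Throughout, $k\ge1$ is fixed.

## 3 Piecewise Testable Tree Languages

Fix any set $W$ of terminals. Its only purpose is to treat two notions of piece at once.

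**Definition 3.1** The relation $s\sqsubseteq t$ on $V_e^T$, read "$s$ is a *piece* of $t$", is defined by recursion on $t$. The only piece of a one-node tree is that tree. For $t=\sigma(t_1,\dots,t_n)$, we have $s\sqsubseteq t$ if and only if one of the following holds:

- (a) $s$ is the one-node tree $\sigma$;
- (b) $s\sqsubseteq t_i$ for some $i$;
- (c) $s=\sigma(s_1,\dots,s_n)$, where $s_i\sqsubseteq t_i$ for all $i$, and $s_i=t_i$ whenever $s_i\in W$.

In [4] a piece is a tree $s$ whose set $P^t(s)$ of occurrences in $t$ is not empty. Clauses (a) and (c) describe an occurrence at the root, and (b) an occurrence further down.

With $W=\emptyset$ this is Definition 3.1 of [4], on the understanding that an inner node is matched with a node of the same label and rank. The examples of [4] use a skeleton alphabet and match whole *forks*, that is, they also require $s_i$ and $t_i$ to have the same root label. This is the case $W=V_0$. For a terminal $s_i$ the requirement is written in (c), and for $s_i$ with root $\sigma$ it follows from $s_i\sqsubseteq t_i$.

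**Example 3.2** Let $t=\sigma(\sigma(a,b),\sigma(c))$. For $W=V_0$ its pieces of depth $1$ are $\sigma(\sigma,\sigma)$, $\sigma(a,b)$ and $\sigma(c)$. For $W=\emptyset$ there are others, such as $\sigma(a,c)$.

**Lemma 3.3** *Every cut of $t$, including $t$ itself, is a piece of $t$. The relation $\sqsubseteq$ is transitive.*

*Proof.* Both claims are proved by induction on $t$, and both are trivial if $t$ has one node. Let $t=\sigma(t_1,\dots,t_n)$.

Clause (a) gives $t|_0\sqsubseteq t$. For $j\ge1$, clause (c) applies to $t|_j=\sigma(t_1|_{j-1},\dots,t_n|_{j-1})$. The condition on $W$ holds because a tree with a terminal root has one node.

Let $r\sqsubseteq s\sqsubseteq t$. If $s\sqsubseteq t$ holds by (a), then $r=s$. If it holds by (b), then $r\sqsubseteq t_i$ by induction, so $r\sqsubseteq t$. If it holds by (c), then by induction every piece of $s_i$ is a piece of $t_i$, so the clause that gives $r\sqsubseteq s$ also gives $r\sqsubseteq t$. When that clause is (c), note that $r_i\in W$ implies $r_i=s_i=t_i$. $\square$

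**Lemma 3.4** *If $s\sqsubseteq t$ and $depth(s)\le j\le depth(t)$, then $s\sqsubseteq u\sqsubseteq t$ for some $u$ of depth exactly $j$.*

*Proof.* We use induction on $t$. If $depth(s)=j$, take $u=s$. Otherwise $depth(s)<j$ and $t=\sigma(t_1,\dots,t_n)$. Consider the clause that gives $s\sqsubseteq t$.

(a) Take $u=t|_j$.

(b) If $depth(t_i)\ge j$, apply the induction hypothesis to $t_i$. If not, the cut $t|_j$ contains $t_i$ whole, so take $u=t|_j$.

(c) Here $j\ge2$. Choose $i$ with $depth(t_i)\ge j-1$. By induction, $s_i\sqsubseteq u_i\sqsubseteq t_i$ for some $u_i$ of depth $j-1$. Let $u$ be $s$ with $s_i$ replaced by $u_i$, so that $u$ has depth $j$. Since $t_i$ and $u_i$ have positive depth, neither $s_i$ nor $u_i$ is in $W$. Hence (c) gives $s\sqsubseteq u\sqsubseteq t$. $\square$

**Definition 3.5** ([4]) For $t\in V^T$, write $\langle t\rangle$ for
$$kPSub(t)=\begin{cases}t&\text{if } depth(t)<k,\\ \{s\mid s\sqsubseteq t,\ depth(s)=k\}&\text{otherwise.}\end{cases}$$
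Let $t\equiv_k t'$ mean $\langle t\rangle=\langle t'\rangle$. A *$k$-PTTL* is a union of classes of $\equiv_k$.

There are finitely many trees of depth at most $k$, so $\langle t\rangle$ takes finitely many values. A tree of depth less than $k$ is equivalent only to itself.

**Proposition 3.6** *Let $t=\sigma(t_1,\dots,t_n)$ and $t'=\sigma(t'_1,\dots,t'_n)$. If $t_i\equiv_k t'_i$ for all $i$, then $t\equiv_k t'$.*

*Proof.* First, $t_i$ and $t'_i$ have the same pieces of depth at most $k$. This is clear if they are equal. Otherwise both have depth at least $k$. By Lemma 3.4, such a piece of one of them is then a piece of some $u\in\langle t_i\rangle=\langle t'_i\rangle$, and by transitivity it is a piece of the other.

If $t$ or $t'$ has depth less than $k$, then $t_i=t'_i$ for all $i$, so $t=t'$. Otherwise, let $s$ have depth $k$. To decide whether $s\sqsubseteq t$, Definition 3.1 asks only which trees of depth at most $k$ are pieces of $t_i$, and whether $t_i$ is a given terminal. The answers are the same for $t'_i$, so $\langle t\rangle=\langle t'\rangle$. $\square$

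### 3.1 Inference Algorithm

For a finite sample $\mathcal T\subseteq V^T$, let $L_k(\mathcal T)$ be the union of the classes of $\equiv_k$ that meet $\mathcal T$. Figure 1 shows the algorithm of [4], with the states reached at the roots of the sample explicitly included in $Q$.

> *Input:* A finite set $\mathcal T\subseteq V^T$ and the integer $k$.
>
> *Output:* An automaton $A(\mathcal T)=(Q,V,\delta,F)$.
>
> *Method:* Start with $Q$, $\delta$ and $F$ empty. For each $t\in\mathcal T$:
>
> - add $\langle t\rangle$ to $F$;
> - for each subtree $s=\sigma(u_1,\dots,u_n)$ of $t$, including $t$ itself, add the state $\langle s\rangle$ and the transition $\delta(\sigma,\langle u_1\rangle,\dots,\langle u_n\rangle)=\langle s\rangle$.

Figure 1: The algorithm of López, Ruiz and García.

**Example 3.7** Let $k=1$, $W=V_0$ and $\mathcal T=\{\sigma(a,\sigma(a,\sigma(b)))\}$. The states are $q_1=\{\sigma(b)\}$ and $q_2=\{\sigma(b),\sigma(a,\sigma)\}$, and the output is
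$$\delta(\sigma,b)=q_1,\qquad \delta(\sigma,a,q_1)=q_2,\qquad \delta(\sigma,a,q_2)=q_2,\qquad F=\{q_2\}.$$

**Theorem 3.8** *The algorithm of Figure 1 identifies every $k$-PTTL in the limit from positive data. Moreover, each output is deterministic and satisfies*
$$\mathcal T\subseteq L(A(\mathcal T))\subseteq L_k(\mathcal T).\tag{1}$$

*Proof.* By Proposition 3.6, any transition with left-hand side $(\sigma,\langle t_1\rangle,\dots,\langle t_n\rangle)$ has right-hand side $\langle\sigma(t_1,\dots,t_n)\rangle$. So $A(\mathcal T)$ is deterministic and, by induction on $t$, we have $\delta(t)=\langle t\rangle$ whenever $\delta(t)$ is defined. Every accepted tree is therefore equivalent to a sample tree. Every sample tree is accepted, since it supplies its own transitions and final state. This proves (1).

Let $L$ be a $k$-PTTL. Only finitely many states, final states and transitions are possible. For each one that is supplied by some tree of $L$, choose one such tree. Let $C\subseteq L$ be the finite set of chosen trees. Then
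$$A(\mathcal T)=A(C)\qquad\text{whenever } C\subseteq\mathcal T\subseteq L,$$
so on any enumeration of $L$ the output is eventually $A(C)$. By (1), this automaton accepts only trees of $L_k(C)\subseteq L$. It accepts every $t\in L$, again by (1), because it equals $A(C\cup\{t\})$. $\square$

Proposition 3.6 cannot be avoided by any proof. If it failed for $t$ and $t'$, the output on $\{t,t'\}$ would contain two conflicting transitions.

The lattice property, on the other hand, is not only unnecessary but false in general. For $k=1$, the order of [4] compares trees of positive depth by inclusion of their pieces of depth at most $1$. The trees $\sigma(a)$ and $\sigma(b)$ lie below both $\sigma(\sigma(a),\sigma(b))$ and $\sigma(\sigma(a),\sigma(b),a)$. A least upper bound would thus have exactly $\sigma(a)$ and $\sigma(b)$ as its pieces of depth $1$. Its inner nodes would all be unary, yet it would have two leaves.

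### 3.2 Time Complexity

Suppose that each sample tree has at most $N$ nodes. For fixed $V$ and $k$, Proposition 3.6 shows that the state at a node can be read from a fixed finite table, given its label and the states of its children. One postorder traversal of each tree therefore builds $A(\mathcal T)$ in time $\mathcal O(N\cdot|\mathcal T|)$.

The time remains polynomial if only $k$ and the largest rank $b$ are fixed. A piece of $t$ of depth at most $k$ has at most $M=1+b+\dots+b^k$ nodes, all with labels that occur in $t$. There are thus $\mathcal O(N^M)$ candidates. Working upwards from the leaves, Definition 3.1 tests each candidate at each node with a bounded number of lookups. With states and transitions stored in a trie, and unit cost for operations on symbols, this gives the bound $\mathcal O(p(N)\cdot|\mathcal T|)$ stated in [4], where $p$ is a polynomial.

### 3.3 Variants of the Definition

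This subsection is not needed for the proof above. It settles the remaining readings of the definition in [4].

**1.- Ranks are not compared.** The formula printed in [4] mentions neither the rank nor the label of a matched inner node. If the rank is ignored, clause (c) admits $s=\sigma(s_1,\dots,s_m)$ with $m\le n$. Theorem 3.8 still holds, with one addition to the proof. In case (c) of Lemma 3.4, first append the children $t_{m+1}|_0,\dots,t_n|_0$ to the root of $s$. This gives $s'$ of the same depth with $s\sqsubseteq s'\sqsubseteq t$, and the argument continues with $s'$.

Over a skeleton alphabet the labels of inner nodes always agree. The theorem therefore holds there for the printed formula as well.

**2.- Labels are not compared, or whole forks are compared, over an arbitrary alphabet.** In both cases the theorem fails. Take $k=1$, unary symbols $f,g,h$ and a terminal $a$, and write trees as words. Let $L$ be the class of $t=hfgfgfa$, and consider any sample that contains $t$.

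- If the labels of matched inner nodes are ignored, the state of a tree of positive depth records exactly the set of letters after the first. Then $t$ and $fgfgfa$ have the same state $q$, and $\delta(h,q)=q\in F$. The output accepts $ht\notin L$.
- If whole forks are compared, the state is the set of factors of length two. Then $gfgfa$ and $fgfgfa$ have the same state $q$, and $\delta(h,q)\in F$. The output accepts $hgfgfa\notin L$.

**3.- A repair for all these readings.** Keep the family of languages, but in Figure 1 replace $\langle t\rangle$, for $t$ of positive depth, by the pair
$$\bigl(\,t|_k,\ \{s\mid s\sqsubseteq t,\ depth(s)\le k\}\,\bigr).$$
This pair takes finitely many values and determines $kPSub(t)$. In every reading, an occurrence at the root of $\sigma(t_1,\dots,t_n)$ depends only on $\sigma$, $n$, the root labels of the $t_i$ and the relations $s_i\sqsubseteq t_i$. Hence the state of a tree is determined by its root label and the states of its children. The proof of Theorem 3.8 uses only these three facts, so it applies to the modified algorithm.

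## 4 Conclusions and Future Work

The identification of the $k$-PTTL reduces to one property of pieces, Lemma 3.4, together with the finiteness of the set of possible transitions. The same argument shows that every intermediate automaton is deterministic, accepts its sample and accepts nothing outside the target.

The set $C$ in the proof has at most one tree for each state, final state and transition of the limit automaton. We have not determined how small its trees can be chosen. A sharp bound would measure the amount of data that the algorithm needs.
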